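\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TE}{\mathcal E}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\CR}{\mathcal C([0,T];\mathbb R^d)}
\newcommand{\OX}{\overline X}
\newcommand{\HX}{\widehat X}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\omu}{\overline\mu}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathsf d}

\begin{document}
\title[Mean-field limit for CBO with H\"older costs]{On the mean-field limit for the consensus-based optimization with H\"older costs: sharp threshold and optimal rate}
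\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much H\"older regularity of the cost function is needed for the mean-field limit of the consensus-based optimization (CBO). Let the cost be confining and locally $\beta$-H\"older, and let the marginals of the initial law give mass $O(r^\kappa)$ to intervals of length $r$ near the initial consensus point. No moments are assumed. If $\beta+\kappa\ge1$, the mean-field equation has a unique weak solution and the empirical measures converge to it. If $\beta+\kappa>1$ or $\beta=1$, they converge at rate $N^{-1/2}$, and in the first case a central limit theorem holds. If $\beta+\kappa<1$, uniqueness can fail in every dimension $d\ge2$.
\end{abstract}
\maketitle
{\small {\bf Keywords:} Consensus-based optimization, propagation of chaos, regularization by noise, central limit theorem, non-uniqueness.}

\section{Introduction}
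Consider the problem of finding
$$x^*\in\operatorname{argmin}_{x\in\R^d}\TE(x)$$
for a continuous cost function $\TE$ which may be neither convex nor differentiable. Metaheuristics approach it through evaluations of $\TE$ alone, so they can be run on very rough costs. Examples are least squares with the sparsity penalty $\sum_k|x_k|^\beta$, $0<\beta<1$, and a quadratic well perturbed by a Weierstrass function. Neither is locally Lipschitz.

The consensus-based optimization (CBO) is a metaheuristic introduced in \cite{PTTM,CCTT}. With the component-wise noise of \cite{CJLZ}, it is the system of stochastic differential equations (SDEs)
\begin{equation}\label{particle}
dX_t^{i,N}=-\lambda(X_t^{i,N}-X_\alpha(\mu_t^N))dt+\sigma D(X_t^{i,N}-X_\alpha(\mu_t^N))dB_t^i,\qquad i=1,\dots,N.
\end{equation}
Here $\lambda,\sigma,\alpha>0$, $D(x)=\operatorname{diag}(x_1,\dots,x_d)$, the $B^i$ are independent Brownian motions in $\R^d$, the initial data have law $\mu_0^{\otimes N}$, and
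$$\mu^N=\frac1N\sum_{i=1}^N\delta_{X^{i,N}},\qquad X_\alpha(\nu)=\frac{\la x\omega,\nu\ra}{\la\omega,\nu\ra},\qquad\omega=e^{-\alpha\TE}.$$
We call $X_\alpha(\nu)$ the consensus point of $\nu$. Much of the theory of CBO concerns the McKean process
\begin{equation}\label{McKean}
d\OX_t=-\lambda(\OX_t-X_\alpha(\mu_t))dt+\sigma D(\OX_t-X_\alpha(\mu_t))dB_t,\qquad\mu_t=\operatorname{Law}(\OX_t),
\end{equation}
and the associated partial differential equation (PDE)
\begin{equation}\label{PDE}
\partial_t\mu_t=\frac{\sigma^2}2\sum_{k=1}^d\partial_k^2\big((x-X_\alpha(\mu_t))_k^2\mu_t\big)+\lambda\nabla\cdot\big((x-X_\alpha(\mu_t))\mu_t\big).
\end{equation}

The passage from \eqref{particle} to \eqref{PDE} was first justified by Huang and Qiu \cite{HQ}. For a locally Lipschitz cost of quadratic growth and $\mu_0\in\mc P_4(\R^d)$, they showed by compactness that $\mu^N$ converges to the unique weak solution of \eqref{PDE}; see \cite{KWZ} for an extension to sampling. A rate on an event of large probability was given in \cite{FKR}. The work closest to ours is that of Gerber, Hoffmann and Vaes \cite[Theorem 2.6 and Remark 2.7]{GHV}. For locally Lipschitz confining costs they obtain the rate $N^{-1/2}$ in $L^p$, $p\ge2$, when $\mu_0$ has $p^2+p$ moments. Under the hypotheses of \cite{HQ} their rate in $L^2$ is $N^{-1/4}$. The same exponents appear in \cite{Haug} for variants of CBO. Estimates uniform in time are known for modified dynamics \cite{HK,BEZ}, and for bounded Lipschitz costs with small $\sigma$ \cite{GHKV}.

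All these results require at least a locally Lipschitz cost. For uniformly elliptic McKean--Vlasov equations, noise is known to compensate for a H\"older dependence on the law \cite{CdR,CF}, and we borrow this principle. That theory does not apply to \eqref{McKean}, because the noise degenerates on the hyperplanes $\{x_k=X_\alpha(\mu_t)_k\}$, which move with the solution and attract the particles. (Regularity of solutions of the CBO equation with measure data is studied in \cite{Sun}.) What matters turns out to be a balance between the roughness of $\TE$ and the initial mass near these hyperplanes. We measure the two as follows.

\begin{assum}\label{asE}
There are $\beta\in(0,1]$, $\ell>0$ and $L\ge1$ such that for all $x,y\in\R^d$:
\begin{itemize}
\item[(1)] $|\TE(x)-\TE(y)|\le L(1+|x|+|y|)^L|x-y|^\beta$;
\item[(2)] $L^{-1}|x|^\ell-L\le\TE(x)\le L(1+|x|^\ell)$.
\end{itemize}
\end{assum}
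\begin{assum}\label{asmu}
There are $\kappa\in[0,1]$ and $r_0,A>0$ such that $\mu_0(x_k\in I)\le A|I|^\kappa$ for every $k$ and every interval $I\subset[X_\alpha(\mu_0)_k-r_0,X_\alpha(\mu_0)_k+r_0]$ of positive length.
\end{assum}
Both assumptions remain true when the exponent is lowered. Every probability measure satisfies Assumption \ref{asmu} with $\kappa=0$, so the setting of \cite{HQ} falls under $\beta=1$, $\ell=2$, $\kappa=0$. One can take $\kappa=1$ if the marginals of $\mu_0$ have bounded densities, or if the support of $\mu_0$ avoids the $d$ coordinate hyperplanes through $X_\alpha(\mu_0)$. For arbitrary $\lambda,\sigma,\alpha$ and any finite horizon $T$, we prove the following.
\begin{itemize}
\item If $\beta+\kappa\ge1$, then \eqref{PDE} has a unique weak solution and $\mu^N$ converges to it (Theorem \ref{thmmean}).
\item If $\beta+\kappa>1$ or $\beta=1$, the error is $O(N^{-1/2})$ in every $L^p$ (Theorem \ref{thmrate}). Bounded measures of the error need no moment of $\mu_0$. For the error considered in \cite{GHV}, one moment of any positive order suffices when $N$ is large.
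\item If $\beta+\kappa>1$, the fluctuations are asymptotically Gaussian, and the rate is exact unless $\mu_0$ is a Dirac mass (Theorem \ref{thmclt}).
\item If $\beta+\kappa<1$ and $d\ge2$, then \eqref{PDE} can have several weak solutions (Theorem \ref{thmnon}).
\end{itemize}
Thus for $d\ge2$ the conclusion of the theorem of \cite{HQ} holds for all data of class $(\beta,\kappa)$ if and only if $\beta+\kappa\ge1$. With the usual Gaussian or uniform initialization, the rate $N^{-1/2}$ holds for every $\beta>0$. Our constants depend on $T$, $\alpha$ and $d$, and we give no rate when $\beta+\kappa=1$ and $\beta<1$. We do not treat the bounded costs and the other noises which \cite{GHV} also allows.

The paper proceeds as follows. Sections 2 and 3 follow the compactness scheme of \cite{HQ}, with a median bound in place of the moment bounds and a new uniqueness proof. Section 4 gives the rate and the fluctuations. It uses synchronous coupling \cite{Sz}, a stopping time as in \cite{GHV}, and a linearization in the manner of \cite{Ta}. The main new step there is Proposition \ref{propkey}, whose dyadic splitting is in the spirit of stochastic sewing \cite{Le}. Section 5 contains the counterexample, and the Appendix proves a smoothing estimate for a linear SDE.

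\section{Tightness without moment assumptions}
Assumption \ref{asE} is in force throughout. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. For $\gamma\in[0,1]$ we put $[g]_\gamma=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\gamma$ and $\|g\|_{\mc C^\gamma}=\sup|g|+[g]_\gamma$. Constants $C$ may depend on $\TE,\mu_0,\lambda,\sigma,\alpha,d,T$ and on the exponents in use, but never on $N$.

The coefficients of \eqref{particle} are continuous and of linear growth, so a weak solution exists for every initial law \cite[Theorem 5.3.10]{EK}. Our results hold for \emph{every} weak solution. We denote its filtration by $(\mc F_t)$ and set $m^N_t=X_\alpha(\mu^N_t)$.

Given a progressively measurable process $b$, we say that $X$ is \emph{steered by} $b$ if
\begin{equation}\label{linear}
dX_t=-\lambda(X_t-b_t)dt+\sigma D(X_t-b_t)dB_t.
\end{equation}
The solution with $X_s=x$ has the form $X_t=G_{s,t}x+H_{s,t}$, where $H_{s,t}$ does not depend on $x$ and $G_{s,t}$ is diagonal with entries
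$$G^k_{s,t}=\exp\big(\sigma(B_t-B_s)_k-(\lambda+\sigma^2/2)(t-s)\big).$$
If $U$ is steered by $e$ and $U_s=0$, the Burkholder--Davis--Gundy (BDG), Minkowski and Gronwall inequalities give
\begin{equation}\label{basic}
\Big\|\sup_{r\in[s,t]}|U_r|\Big\|_p^2\le C\int_s^t\|e_r\|_p^2\,dr,\qquad p\ge2.
\end{equation}
This applies to $U=X-X_s$, with $e=b-X_s$. It also applies to the difference of two processes steered by $b$ and $b'$ from the same point, with $e=b-b'$.

Let $\mc G=\{\omega,x_1\omega,\dots,x_d\omega\}$.
\begin{lem}\label{lemweight}
Every $g\in\mc G$ is bounded, vanishes at infinity and satisfies
\begin{equation}\label{weight}
|g(x)-g(y)|\le C\Big(\frac{|x-y|}{1+|x|}\Big)^\beta.
\end{equation}
Moreover, if $\nu\in\mc P(\R^d)$ and $\nu(|x|\le R)\ge1/4$, then $|X_\alpha(\nu)|\le C(1+R)$.
\end{lem}
\begin{proof}
The weight $\omega$ decays faster than any power of $|x|$. This gives the first two claims, and \eqref{weight} when $|x-y|\ge(1+|x|)/2$. Otherwise $1+|x|$ and $1+|y|$ are comparable, and \eqref{weight} follows from the same decay and from $|\omega(x)-\omega(y)|\le\alpha(\omega(x)\vee\omega(y))|\TE(x)-\TE(y)|$.

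Next, $\la\omega,\nu\ra\ge\frac14e^{-\alpha L(1+R^\ell)}$ and $|x|\omega(x)\le Ce^{-\alpha|x|^\ell/(2L)}$. Hence $|x|\omega(x)\le\la\omega,\nu\ra$ for $|x|\ge C_0(1+R)$, with $C_0$ independent of $R$ and $\nu$. It follows that $|X_\alpha(\nu)|\le C_0(1+R)+1$.
\end{proof}

\begin{lem}\label{lemmedian}
The random variables $m^N_*=\sup_{t\le T}|m^N_t|$ are tight. If $\mu_0\in\mc P_q(\R^d)$ with $q>0$, and $p\ge2$, then $\|m_*^N\|_p\le C$ for $N>2p/q$. When $q\ge p$ this holds for all $N\ge2$.
\end{lem}
\begin{proof}
Let $R_N$ be the $\lceil N/2\rceil$-th smallest of the numbers $|X_0^{i,N}|$. Put $J=\{i:|X_0^{i,N}|\le R_N\}$ and $M_t=|J|^{-1}\sum_{i\in J}|X^{i,N}_t|^p$. At least half of the indices in $J$ satisfy $|X_t^{i,N}|^p\le2M_t$, so $|m^N_t|^p\le C(1+M_t)$ by Lemma \ref{lemweight}. The set $J$ is $\mc F_0$-measurable, and the conditional BDG inequality gives
$$\EE\Big[\sup_{s\le t}M_s\,\Big|\,\mc F_0\Big]\le CR_N^p+C\int_0^t\EE\big[M_s+|m^N_s|^p\,\big|\,\mc F_0\big]ds.$$
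After localization, Gronwall's inequality yields $\EE[(m_*^N)^p\,|\,\mc F_0]\le C(1+R_N)^p$. A union bound over sets of indices gives
$$\PP(R_N>r)\le\big(4\mu_0(|x|>r)\big)^{N/2}.$$
Thus $R_N$ is tight. If $\mu_0\in\mc P_q$, then $\PP(R_N>r)\le1\wedge(Cr^{-q})^{N/2}$, so $\EE R_N^p$ is bounded over $N>2p/q$. If $q\ge p$, it is also finite for each of the remaining values of $N$.
\end{proof}

\begin{thm}\label{thmtight}
For every $\mu_0\in\mc P(\R^d)$, the laws of $\mu^N$, $N\ge2$, are tight in $\mc P(\mc P(\CR))$.
\end{thm}
\begin{proof}
Random probability measures are tight if their mean measures are; see the proof of \cite[Proposition 2.2(ii)]{Sz}. So it suffices to show that the $X^{i,N}$ are tight uniformly in $i$ and $N$. By Lemma \ref{lemmedian}, the event $\{|X_0^{i,N}|\vee m^N_*\le R\}$ has probability uniformly close to $1$ for large $R$. On this event $X^{i,N}$ agrees with a solution $X$ of \eqref{linear} in which $X_0$ and $b$ are bounded by $R$. By \eqref{basic}, $\EE|X_t-X_s|^4\le C_R|t-s|^2$, and Kolmogorov's criterion applies.
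\end{proof}

\section{Identification of the limit for $\beta+\kappa\ge1$}
\begin{definition}
A weakly continuous curve $(\mu_t)_{t\le T}$ in $\mc P(\R^d)$ is a weak solution to \eqref{PDE} if
\begin{align*}
F_{\varphi,t}(\mu):=\la\varphi,\mu_t-\mu_0\ra+\int_0^t\Big\la\lambda(x-X_\alpha(\mu_s))\cdot\nabla\varphi-\frac{\sigma^2}2\sum_k(x-X_\alpha(\mu_s))_k^2\partial_k^2\varphi,\ \mu_s\Big\ra ds=0
\end{align*}
for all $t\le T$ and $\varphi\in\mc C_c^2(\R^d)$.
\end{definition}
For a weak solution, $m_t:=X_\alpha(\mu_t)$ is continuous. We use the superposition principle \cite[Theorem 1.1]{BRS}. It applies to a Fokker--Planck equation with locally bounded diffusion matrix $a$ and drift $v$ such that $\|a\|+|v\cdot x|\le C(1+|x|^2)$, and states that every weakly continuous probability solution is the marginal flow of a solution of the martingale problem. Since \eqref{linear} has pathwise uniqueness, $\mu_t$ is the law at time $t$ of the process steered by $m$ from $\mu_0$. Thus weak solutions are exactly the marginal flows of solutions to \eqref{McKean}.

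\begin{proposition}\label{propexist}
Let $\mu_0\in\mc P(\R^d)$. Every limit point in law of $(\mu^N)$ is almost surely a measure whose marginal flow is a weak solution to \eqref{PDE} starting from $\mu_0$. In particular, a weak solution exists.
\end{proposition}
\begin{proof}
If $\nu^n\to\nu$ in $\mc P(\CR)$ and $s_n\to s$, then $\nu^n_{s_n}\to\nu_s$ weakly. By Lemma \ref{lemweight}, $X_\alpha(\nu^n_s)\to X_\alpha(\nu_s)$ uniformly in $s$. Hence $F_{\varphi,t}$ is continuous on $\mc P(\CR)$. By It\^o's formula, $F_{\varphi,t}(\mu^N)$ is a continuous local martingale with bracket at most $C_\varphi(1+m^N_*)^2/N$. It tends to $0$ in probability by Lemma \ref{lemmedian}. We conclude by taking a countable dense set of pairs $(\varphi,t)$, and by the law of large numbers at $t=0$.
\end{proof}

Given a weak solution $\mu$, let $\OX^i$ be steered by $m$, driven by $B^i$ and started at $X_0^{i,N}$. These are independent copies of $\OX$. We denote their empirical measure by $\omu^N$.

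\begin{thm}\label{thmmean}
Let Assumptions \ref{asE} and \ref{asmu} hold with $\beta+\kappa\ge1$. Then \eqref{PDE} has exactly one weak solution starting from $\mu_0$, and $\mu^N\to\operatorname{Law}(\OX)$ in probability in $\mc P(\CR)$.
\end{thm}
\begin{proof}
Uniqueness is Lemma \ref{lemuni} below. Consequently the continuous functional $\nu\mapsto\sup_t|X_\alpha(\nu_t)-m_t|$ vanishes almost surely at every limit point of $(\mu^N)$. By Theorem \ref{thmtight}, $\sup_t|m^N_t-m_t|\to0$ in probability. Using \eqref{basic} up to the first time that $|m^N-m|\ge1$, we get $\max_i\EE[1\wedge\sup_t|X^{i,N}_t-\OX^i_t|]\to0$. The law of large numbers for $\omu^N$ finishes the proof.
\end{proof}

Uniqueness rests on the following estimate, which is proved in the Appendix. It asks for no ellipticity and no modulus of continuity of $b$.

\begin{lem}\label{lemibp}
Let $d=1$, let $b$ be deterministic and continuous, and let $X$ be steered by $b$ with $X_s=x$. Suppose that $W=\int_s^t(x-b_r)^2dr>0$, where $s<t\le T$. Then for $f\in\mc C_b^\infty(\R)$, $\gamma\in[0,1]$ and $r\in[s,t]$,
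\begin{align}
|\EE[G_{r,t}f'(X_t)]|&\le C[f]_\gamma W^{(\gamma-1)/2},\label{ibp1}\\
|\EE[(X_r-b_r)G_{r,t}^2f''(X_t)]|&\le C[f]_\gamma W^{\gamma/2-1}\big(W^{1/2}+|x-b_r|\big),\label{ibp2}
\end{align}
where $C$ depends only on $\lambda,\sigma,T$.
\end{lem}

We record a consequence in dimension $d$. Let $b$ be deterministic and continuous, fix $t$, and set
\begin{equation}\label{defu}
u_s(x)=\EE\,g(G_{s,t}x+H_{s,t}),\qquad\Gamma_{s,k}(x)=\lambda\partial_ku_s(x)-\sigma^2(x-b_s)_k\partial_k^2u_s(x).
\end{equation}
Let $g\in\mc C_c^\infty(\R^d)$. Since $G$, $G^{-1}$ and $H$ have all moments, $u_s$ is a Schwartz function uniformly in $s$. It solves the backward Kolmogorov equation of \eqref{linear}. If $X$ is steered by $b+h$, with $h$ bounded and progressively measurable, It\^o's formula therefore gives
\begin{align}\label{duhamel}
g(X_t)=u_0(X_0)&+\sigma\int_0^t\nabla u_s(X_s)\cdot D(X_s-b_s-h_s)dB_s\notag\\
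&+\int_0^t\Big(h_s\cdot\Gamma_s(X_s)+\frac{\sigma^2}2\sum_kh_{s,k}^2\partial_k^2u_s(X_s)\Big)ds.
\end{align}
If $h=0$ and $X_0=x$, the Markov property gives
$$\EE\,\Gamma_{s,k}(X_s)=\EE\big[\lambda G^k_{s,t}\partial_kg(X_t)-\sigma^2(X_s-b_s)_k(G^k_{s,t})^2\partial_k^2g(X_t)\big].$$
The coordinates of $X$ are then independent. Conditioning on all but the $k$-th, we obtain from Lemma \ref{lemibp}
\begin{equation}\label{kernel}
|\EE\,\Gamma_{s,k}(X_s)|\le C[g]_\gamma W_k^{\gamma/2-1}\big(W_k^{1/2}+|x_k-b_{s,k}|\big),\qquad W_k=\int_0^t(x_k-b_{r,k})^2dr.
\end{equation}

Next we propagate Assumption \ref{asmu}. Given a weak solution, fix $t_0\in(0,T]$ such that $|m_t-m_0|\le r_0/4$ for $t\le t_0$, and put
$$\dd_{s,t}(x)=\min_k\Big|x_k-\frac1{t-s}\int_s^tm_{r,k}\,dr\Big|.$$

\begin{lem}\label{lemsmall}
Let Assumption \ref{asmu} hold with $\kappa\in(0,1)$, and let $\mu$ be a weak solution. Then every $\mu_s$ satisfies Assumption \ref{asmu} with the same $\kappa$. Moreover, with $C$ depending also on $t_0$,
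\begin{equation}\label{small}
\mu_s(\dd_{s,t}\le r)\le Cr^\kappa\qquad\text{for all }r>0\text{ and }t/2\le s<t\le T.
\end{equation}
\end{lem}
\begin{proof}
We work in one coordinate, drop its index, and estimate $\PP(|\OX_s-c|\le r)$ for $s>0$ and $c\in\R$. Recall that $\OX_s=G_{0,s}\OX_0+H_{0,s}$, with $(G,H)$ independent of $\OX_0$. So the initial points with $|x-m_0|\le r_0$ contribute at most $A\,\EE(2r/G_{0,s})^\kappa\le Cr^\kappa$.

Let now $|x-m_0|>r_0$, and let $\pi$ be the probability in question given $\OX_0=x$. We have $\int_0^s(x-m_v)^2dv\ge(s\wedge t_0)r_0^2/4$. Choose $f$ with $\one_{[c-r,c+r]}\le f'\le\one_{[c-2r,c+2r]}$. Then \eqref{ibp1} on $[0,s]$, with $\gamma=0$ and the weight $G_{s,s}=1$, gives
$$\pi\le Cr(s\wedge t_0)^{-1/2}.$$
As $\pi\le\pi^\kappa$, this proves the first claim. It also proves \eqref{small} for $t>t_0$, since then $s\ge t_0/2$.

If $t\le t_0$, the average $c$ of $m$ over $[s,t]$ satisfies $|c-m_0|\le r_0/4$, and we may assume $r\le r_0/4$. The event $|\OX_s-c|\le r$ then forces $|\OX_s-x|\ge|x-m_0|/2$. Since $|x-m|\le2|x-m_0|$ on $[0,s]$, estimate \eqref{basic} gives $\pi\le C_ps^{p/2}$ for every $p\ge2$. Hence $\pi\le(Crs^{-1/2})^\kappa(C_ps^{p/2})^{1-\kappa}\le Cr^\kappa$ for large $p$.
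\end{proof}

\begin{lem}\label{lemuni}
If $\beta+\kappa\ge1$, two weak solutions $\mu,\mu'$ starting from $\mu_0$ coincide.
\end{lem}
\begin{proof}
Let $m,m'$ be their consensus points, $h=m'-m$ and $S(t)=\sup_{s\le t}|h_s|$. It suffices to show $S=0$. The denominators of $m,m'$ are continuous and positive, so
\begin{equation}\label{hbound}
|h_t|\le C\sum_{g\in\mc G}|\la g,\mu'_t-\mu_t\ra|.
\end{equation}
If $\beta=1$, then \eqref{basic} gives $|h_t|^2\le C\int_0^t|h_s|^2ds$, and $h=0$. Let $\beta<1$, and lower $\kappa$ to $1-\beta$. By Lemma \ref{lemsmall} the argument can be restarted at any time up to which the solutions agree. So we only need $S(t)=0$ for small $t$. Take $t\le t_0$ with $0<S:=S(t)\le1/e$.

$\bullet$ \textit{Step 1: One coordinate.} For $x\in\R$, let $X^\theta$ be the scalar process started at $x$ and steered by $m_k+\theta h_k$. Set
$$\mc D_k(x)=\sup\big\{|\EE f(X^1_t)-\EE f(X^0_t)|:\ f\text{ bounded},\ [f]_\beta\le1\big\}.$$
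By cutoff and mollification it is enough to consider $f\in\mc C_c^\infty(\R)$. The coordinates are independent given the initial point, so we may change them one at a time in \eqref{hbound}:
\begin{equation}\label{hD}
|h_t|\le C\sum_k\int\mc D_k(x_k)\,\mu_0(dx).
\end{equation}
By \eqref{basic} we always have $\mc D_k(x)\le Ct^{\beta/2}S^\beta$.

Let $c$ and $\varsigma^2$ be the mean and the variance of $s\mapsto m_{s,k}$ on $[0,t]$, and let $y=|x-c|$. Then $W:=\int_0^t(x-m_{s,k})^2ds=t(y^2+\varsigma^2)$. Suppose $y\ge2S$. For $\theta\in[0,1]$ we have
$$\int_0^t(x-m_{s,k}-\theta h_{s,k})^2ds\ge W/4,\qquad|x-m_{s,k}-\theta h_{s,k}|\le2y+|m_{s,k}-c|.$$
By \eqref{duhamel}, $\frac d{d\theta}\EE f(X_t^\theta)=\int_0^th_{s,k}\,\EE\,\Gamma_s(X^\theta_s)ds$, where $\Gamma$ is formed with $f$ and $b=m_k+\theta h_k$. Thus \eqref{kernel} gives
\begin{align*}
\mc D_k(x)&\le C\int_0^t|h_s|\,W^{\beta/2-1}\big(W^{1/2}+y+|m_{s,k}-c|\big)ds\\
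&\le Ct^{\beta/2-1}y^{\beta-1}\int_0^tS(s)ds+Ct^{\beta/2}S\,\varsigma(y^2+\varsigma^2)^{\beta/2-1}.
\end{align*}

$\bullet$ \textit{Step 2: Integration.} Since $t\le t_0$, we have $\mu_0(y\le r)\le Cr^{1-\beta}$ for all $r>0$. So $\{y<2S\}$ contributes at most $Ct^{\beta/2}S$ to \eqref{hD}. Summing over dyadic shells, we also get
$$\int_{y\ge2S}y^{\beta-1}d\mu_0\le C\log\frac1S,\qquad\int_{y\ge2S}\varsigma(y^2+\varsigma^2)^{\beta/2-1}d\mu_0\le C\sum_{j\ge0}2^{-j}.$$
As $S(\cdot)$ is nondecreasing, it follows that
$$|h_t|\le Ct^{\beta/2}S(t)+C\int_0^ts^{\beta/2-1}S(s)\log\frac1{S(s)}\,ds.$$
The right side is nondecreasing in $t$, so it bounds $S(t)$. For small $t$ its first term can be absorbed. Since $s^{\beta/2-1}$ is integrable and $\int_{0+}du/(u\log(1/u))=\infty$, Osgood's lemma gives $S(t)=0$ for small $t$.
\end{proof}

\section{Rate of convergence and fluctuations}
In this section $\beta+\kappa>1$ or $\beta=1$, and $\mu$ is the unique weak solution. If $\beta<1$, we may lower $\kappa$ so that $1-\beta<\kappa<1$. We then fix $\kappa'\in(1-\beta,\kappa)$ and $\eta\in(0,1/4)$ with
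\begin{equation}\label{eta}
(1/2-2\eta)(\beta+\kappa')\ge1/2.
\end{equation}
If $\beta=1$, we take $\eta=1/8$. Put $\varepsilon=N^{\eta-1/2}$ and $\rho=N^{2\eta-1/2}$.

Shifting the consensus point by $h$ can change $g(X_t^{i,N})$ by about $|h|^\beta$. The next proposition shows that the average over the particles still responds linearly, even when $h$ depends on all of them.

\begin{proposition}\label{propkey}
Let $h$ be $(\mc F_t)$-progressively measurable with $|h|\le\varepsilon$. Let $\HX^i$ be steered by $m+h$, driven by $B^i$ and started at $X_0^{i,N}$, and let $\hmu^N$ be the empirical measure of these processes. Then for all sufficiently large $p$, all $t\le T$ and all $g$ with $\|g\|_{\mc C^\beta}\le1$,
\begin{equation}\label{key}
\|\la g,\hmu^N_t-\mu_t\ra\|_p^2\le\frac CN+C\int_0^t(t-s)^{\beta/2-1}\|h_s\|_p^2\,ds,
\end{equation}
where $C$ does not depend on $h$, $t$ or $g$.
\end{proposition}
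\begin{proof}
The average of $N$ bounded centered i.i.d.\ variables is $O(N^{-1/2})$ in $L^p$. This settles $t=0$, and together with \eqref{basic} it settles $\beta=1$. Let $\beta<1$, $t>0$ and $p\ge2\vee\frac{\kappa'}{\kappa'+\beta-1}$. By mollification we may assume $g\in\mc C_b^\infty$. Define $u$ by \eqref{defu} with $b=m$. Then
\begin{equation}\label{grad}
|u_s|\le1,\qquad[u_s]_\beta\le C,\qquad|\nabla u_s(x)|\le C\big(\sqrt{t-s}\ \dd_{s,t}(x)\big)^{\beta-1}.
\end{equation}
The last bound is \eqref{ibp1} in each coordinate, because $\int_s^t(x_k-m_{r,k})^2dr\ge(t-s)\dd_{s,t}(x)^2$.

$\bullet$ \textit{Step 1: Dyadic splitting.} For $n\ge0$ let $s_n=t(1-2^{-n})$, $I_n=[s_n,s_{n+1}]$ and $\tau_n=|I_n|=t-s_{n+1}$. Let $Z^i_n$ be the value at $s_{n+1}$ of the process steered by $m$, driven by $B^i$ and started from $\HX^i_{s_n}$ at time $s_n$. Put
$$\Delta^i_n=\HX^i_{s_{n+1}}-Z^i_n,\qquad M^i_n=u_{s_{n+1}}(Z^i_n)-u_{s_n}(\HX^i_{s_n}),\qquad R^i_n=u_{s_{n+1}}(\HX^i_{s_{n+1}})-u_{s_{n+1}}(Z^i_n).$$
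By \eqref{basic} and \eqref{grad}, for every $j\ge2$,
\begin{equation}\label{Delta}
\|\Delta^i_n\|_j^2\le C\int_{I_n}\|h_s\|_j^2ds\le C\tau_n\varepsilon^2,\qquad\|\HX^i_{s_{n+1}}-\OX^i_{s_{n+1}}\|_j\le C\varepsilon,\qquad\|R^i_n\|_j\le C\tau_n^{\beta/2}.
\end{equation}
Since $u_{s_n}\to g$ locally uniformly,
\begin{equation}\label{split}
g(\HX^i_t)-\la g,\mu_t\ra=\big(u_0(X^{i,N}_0)-\la u_0,\mu_0\ra\big)+\sum_nM^i_n+\sum_nR^i_n.
\end{equation}
The average over $i$ of the first term is $O(N^{-1/2})$ in $L^p$.

$\bullet$ \textit{Step 2: The martingale terms.} Given $\mc F_{s_n}$, the variables $M^1_n,\dots,M^N_n$ are independent and centered, and they are $\mc F_{s_{n+1}}$-measurable. So the $M^i_n$ are martingale differences in the lexicographic order of $(n,i)$, and also in $n$ for fixed $i$. For fixed $i$ their partial sums are bounded in $L^p$ by $2+\sum_n\|R^i_n\|_p\le C$, by telescoping. Using both sides of Burkholder's inequality, we get
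$$\Big\|\sum_{n,i}M^i_n\Big\|_p^2\le C\sum_i\Big\|\sum_n(M^i_n)^2\Big\|_{p/2}\le CN.$$

$\bullet$ \textit{Step 3: The remainders.} Fix $n$, and let
$$r_i=\dd_{s_{n+1},t}(\OX^i_{s_{n+1}}),\qquad\xi_i=\Big(\frac\rho{r_i\vee\rho}\Big)^{\kappa'}\in[0,1].$$
The $\xi_i$ are i.i.d. Since $\kappa'<\kappa$, \eqref{small} gives $\EE\xi_i\le C_1\rho^{\kappa'}$, with $C_1\ge1$ independent of $n$ and $t$. Let $\Omega_n$ be the event on which
$$\frac1N\sum_i\xi_i\le3C_1\rho^{\kappa'},\qquad\max_i|\HX^i_{s_{n+1}}-\OX^i_{s_{n+1}}|\le\frac\rho4,\qquad\max_i|\Delta^i_n|\le\frac\rho4\sqrt{\tau_n/T}.$$
By Chernoff's bound, the first condition fails with probability at most $\exp(-N\rho^{\kappa'})\le e^{-\sqrt N}$. By \eqref{Delta}, the others fail with probability at most $C_jN^{1-\eta j}$ for every $j\ge2$. So $\PP(\Omega_n^c)\le CN^{-p}$, and the Cauchy--Schwarz inequality gives
$$\|R^i_n\one_{\Omega_n^c}\|_p\le C\tau_n^{\beta/2}N^{-1/2}.$$

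Now work on $\Omega_n$. If $r_i\le\rho$, we use $|R^i_n|\le C\tau_n^{\beta/2}\rho^\beta$. The proportion of such indices is at most $3C_1\rho^{\kappa'}$. If $r_i>\rho$, the segment from $Z^i_n$ to $\HX^i_{s_{n+1}}$ lies within $\rho/2$ of $\OX^i_{s_{n+1}}$. Hence $\dd_{s_{n+1},t}\ge r_i/2$ on it, and \eqref{grad} gives $|R^i_n|\le C\tau_n^{(\beta-1)/2}r_i^{\beta-1}|\Delta^i_n|$. We have $N^{-1}\sum_i(r_i\vee\rho)^{-\kappa'}\le3C_1$, and the exponent conjugate to $\kappa'/(1-\beta)$ is at most $p$. By H\"older's inequality in $i$,
$$\frac1N\sum_i|R^i_n|\le C\tau_n^{\beta/2}\rho^{\beta+\kappa'}+C\tau_n^{(\beta-1)/2}\Big(\frac1N\sum_i|\Delta^i_n|^p\Big)^{1/p}\qquad\text{on }\Omega_n.$$
By \eqref{eta}, $\rho^{\beta+\kappa'}\le N^{-1/2}$. With \eqref{Delta} we obtain
$$\Big\|\frac1N\sum_iR^i_n\Big\|_p\le C\tau_n^{\beta/2}N^{-1/2}+C\tau_n^{\beta/4}\Big(\int_{I_n}\tau_n^{\beta/2-1}\|h_s\|_p^2ds\Big)^{1/2}.$$
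On $I_n$ we have $\tau_n\le t-s\le2\tau_n$. Summing over $n$ with the Cauchy--Schwarz inequality and returning to \eqref{split} proves \eqref{key}.
\end{proof}

\begin{thm}\label{thmrate}
Let Assumptions \ref{asE} and \ref{asmu} hold with $\beta+\kappa>1$ or $\beta=1$. For every $p\ge2$ there is $C$ such that for all $N\ge2$, $i\le N$, $t\le T$ and $g$ with $\|g\|_{\mc C^\beta}\le1$,
\begin{equation}\label{rate}
\Big\|1\wedge\sup_{s\le T}|X^{i,N}_s-\OX^i_s|\Big\|_p+\big\|1\wedge|X_\alpha(\mu^N_t)-X_\alpha(\mu_t)|\big\|_p+\|\la g,\mu^N_t-\mu_t\ra\|_p\le\frac C{\sqrt N}.
\end{equation}
If $\mu_0\in\mc P_q(\R^d)$ for some $q>0$, the truncations $1\wedge{}$ can be removed for $N>4p/q$, and for all $N\ge2$ when $q\ge p$.
\end{thm}
\begin{proof}
Let $h^N=m^N-m$ and $\phi_t(x)=(x-m_t)\omega(x)/\la\omega,\mu_t\ra$. Then $\la\phi_t,\mu_t\ra=0$, and the definition of $m^N$ gives
\begin{equation}\label{identity}
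h^N_t=\la\phi_t,\mu^N_t-\mu_t\ra-h^N_t\,\frac{\la\omega,\mu^N_t-\mu_t\ra}{\la\omega,\mu_t\ra}.
\end{equation}
Dividing by $1\vee|h_t^N|$, we get
\begin{equation}\label{close}
1\wedge|h^N_t|\le C\sum_{g\in\mc G}|\la g,\mu^N_t-\mu_t\ra|.
\end{equation}
Let $\vartheta=\inf\{t\le T:|h^N_t|\ge\varepsilon\}$, with $\inf\emptyset=\infty$. We apply Proposition \ref{propkey} to $h_t=h^N_t\one_{t<\vartheta}$. Note that $\HX^i_t=X^{i,N}_t$ for $t\le\vartheta\wedge T$.

$\bullet$ \textit{Step 1: The stopped system.} For large $p$, \eqref{close} and \eqref{key} show that the bounded function $y(t)=\|h_t\|_p^2$ satisfies $y(t)\le C/N+C\int_0^t(t-s)^{\beta/2-1}y(s)ds$. Multiplying by $e^{-at}$ with $a$ large and taking the supremum gives $y\le C/N$. By \eqref{basic} and \eqref{key}, for every $p$,
\begin{equation}\label{stopped}
\|h_t\|_p+\Big\|\sup_{s\le T}|\HX^i_s-\OX^i_s|\Big\|_p\le\frac C{\sqrt N},\qquad\|\la g,\hmu^N_t-\mu_t\ra\|_p\le\frac{C\|g\|_{\mc C^\beta}}{\sqrt N}.
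\end{equation}

$\bullet$ \textit{Step 2: Removing the stopping time.} Cover $[0,T]$ by at most $CN^{1/\beta}$ intervals $[s,s']$ of length at most $N^{-1/\beta}$. On such an interval, apply \eqref{basic} to $(\HX^i-\HX^i_s)/(1+|\HX^i_s|)$, which is steered by a bounded process. With \eqref{weight} this gives
$$\Big\|\sup_{t\in[s,s']}|g(\HX^i_t)-g(\HX^i_s)|\Big\|_p\le CN^{-1/2},\qquad g\in\mc G.$$
The same holds for $\OX^i$. Together with \eqref{stopped}, we get $\EE\sup_{t\le T}|\la g,\hmu^N_t-\mu_t\ra|^p\le CN^{1/\beta-p/2}$ for $g\in\mc G$. Now \eqref{close} at time $\vartheta$ and Markov's inequality yield
\begin{equation}\label{exit}
\PP(\vartheta\le T)\le C_pN^{1/\beta-\eta p}\qquad\text{for every }p\ge2.
\end{equation}
Estimates \eqref{stopped} and \eqref{exit} prove \eqref{rate}.

If $\mu_0\in\mc P_q$ and $N>4p/q$, then $\sup_t|h^N_t|$ and $\sup_t|X^{i,N}_t-\OX^i_t|$ are bounded in $L^{2p}$, by Lemma \ref{lemmedian} and \eqref{basic}. On $\{\vartheta\le T\}$ we then use \eqref{exit} and the Cauchy--Schwarz inequality. If $q\ge p$, both variables lie in $L^p$ for each of the finitely many remaining $N$.
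\end{proof}

We turn to the fluctuations and assume $\beta+\kappa>1$. Fix $\gamma\in(1-\kappa,\beta)$. Let $\mc C_0^\beta$ be the space of $\beta$-H\"older functions vanishing at infinity. It contains $\mc G$. Cutoff and mollification approximate its elements uniformly with bounded $\beta$-seminorms, so $\mc C_c^\infty$ is dense in it for the norm $\|\cdot\|_{\mc C^\gamma}$.

For $g\in\mc C_c^\infty$ and $s\le t$, set $K^g(t,s)=\la\Gamma_s,\mu_s\ra\in\R^d$, with $\Gamma$ from \eqref{defu} and $b=m$. By \eqref{kernel} and Minkowski's inequality,
\begin{equation}\label{Kbound}
\|K^g(t,\cdot)\|_{L^2(0,t)}\le C[g]_\gamma\sum_k\int W_k^{(\gamma-1)/2}d\mu_0\le Ct^{(\gamma-1)/2}[g]_\gamma.
\end{equation}
For the last step, note that $W_k\ge(t\wedge t_0)(x_k-c)^2$, where $c$ is the average of $m_k$ over $[0,t\wedge t_0]$, and that $1-\gamma<\kappa$. Thus $K^g$ extends by continuity to $g\in\mc C_0^\beta$. Define an operator on $L^2(0,T;\R^d)$ by
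$$(\mc Kh)_{t,k}=\int_0^tK^{\phi_{t,k}}(t,s)\cdot h_s\,ds.$$
By \eqref{Kbound} it is a Volterra operator with a square integrable kernel, so $I-\mc K$ has a bounded inverse. For a path $\mathbf x\in\CR$ put
$$\zeta(\mathbf x)=(I-\mc K)^{-1}\big[t\mapsto\phi_t(\mathbf x_t)\big],\qquad\Theta_{t,g}(\mathbf x)=g(\mathbf x_t)-\la g,\mu_t\ra+\int_0^tK^g(t,s)\cdot\zeta_s(\mathbf x)\,ds.$$
The variable $\Theta_{t,g}(\OX)$ is bounded and centered.

\begin{thm}\label{thmclt}
Let Assumptions \ref{asE} and \ref{asmu} hold with $\beta+\kappa>1$. For $t\le T$ and $g\in\mc C_0^\beta$,
\begin{equation}\label{clt}
\lim_{N\to\infty}\Big\|\sqrt N\la g,\mu^N_t-\mu_t\ra-\frac1{\sqrt N}\sum_{i=1}^N\Theta_{t,g}(\OX^i)\Big\|_2=0.
\end{equation}
Hence any finite family of the variables $\sqrt N\la g,\mu^N_t-\mu_t\ra$ converges in law to a centered Gaussian vector with covariances $\EE[\Theta_{t,g}(\OX)\Theta_{t',g'}(\OX)]$. If $\mu_0$ is not a Dirac mass, then
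$$\liminf_{N\to\infty}\sqrt N\,\Big\|\sup_{t\le T}|X^{1,N}_t-\OX^1_t|\Big\|_2>0.$$
\end{thm}
\begin{proof}
We use $\vartheta$, $h$ and $\HX^i$ from the previous proof, carried out with $\gamma$ in place of $\beta$. Set
$$\mc R^N_t(g)=\sqrt N\Big(\la g,\hmu^N_t-\omu^N_t\ra-\int_0^tK^g(t,s)\cdot h_s\,ds\Big).$$
By \eqref{stopped} and \eqref{Kbound}, $\|\mc R^N_t(g)\|_2\le C\|g\|_{\mc C^\gamma}$ uniformly in $N$ and $t$.

Let first $g\in\mc C_c^\infty$. Subtract \eqref{duhamel} for $\OX^i$ from \eqref{duhamel} for $\HX^i$, and average over $i$. The stochastic integrals are orthogonal for different $i$, and their integrands are $O(|\HX^i_s-\OX^i_s|+|h_s|)$. Their average is therefore $O(1/N)$ in $L^2$. By \eqref{stopped} with $p=4$, so are the terms quadratic in $h$ and the term $\int_0^th_s\cdot\la\Gamma_s,\hmu^N_s-\mu_s\ra ds$. Hence $\|\mc R^N_t(g)\|_2\to0$. By density this holds for all $g\in\mc C_0^\beta$.

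Next, \eqref{identity}, \eqref{stopped} and \eqref{exit} give $\|h_t-\la\phi_t,\hmu^N_t\ra\|_2\le C/N$. Therefore $\sqrt N\big(((I-\mc K)h)_t-\la\phi_t,\omu^N_t\ra\big)\to0$ in $L^2(\Omega)$, boundedly in $t$. Applying $(I-\mc K)^{-1}$, we find
\begin{equation}\label{hlimit}
\sqrt N\,h-\frac1{\sqrt N}\sum_i\zeta(\OX^i)\to0\qquad\text{in }L^2(\Omega\times(0,T)).
\end{equation}
Inserting this into $\mc R^N_t(g)\to0$ and using \eqref{exit} proves \eqref{clt}. The Gaussian limit follows from the classical central limit theorem.

If $\mu_0$ is not a Dirac mass, then $\EE|\phi_t(\OX_t)|^2>0$ at $t=0$, and by continuity for small $t$. So \eqref{hlimit} gives $N\,\EE\int_0^T|h_t|^2dt\to\EE\int_0^T|\zeta_t(\OX)|^2dt>0$. For $U=\HX^1-\OX^1$, It\^o's formula gives
$$\frac d{dt}\EE|U_t|^2=\EE\big[\sigma^2|U_t-h_t|^2-2\lambda U_t\cdot(U_t-h_t)\big]\ge\frac{\sigma^2}2\EE|h_t|^2-C\,\EE|U_t|^2.$$
Hence $\EE\int_0^T|h_t|^2dt\le C\,\EE\sup_t|U_t|^2$. By \eqref{stopped} and \eqref{exit}, the event $\{\vartheta\le T\}$ contributes $o(1/N)$ to the last expectation. Off this event $U=X^{1,N}-\OX^1$.
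\end{proof}

\section{Non-uniqueness for $\beta+\kappa<1$}
In the example below, moving one coordinate of the consensus point spreads the particles near the corresponding hyperplane over a distance $v$. This changes the weight of a mass of order $v^\kappa$ by an amount of order $v^\beta$, which moves a second coordinate of the consensus point by about $v^{\beta+\kappa}$. The second coordinate acts on the first in the same way.

\begin{thm}\label{thmnon}
Let $d\ge2$, $\lambda,\sigma,\alpha,T>0$, $\beta>0$, $\kappa\ge0$ and $\beta+\kappa<1$. There are a cost $\TE$ satisfying Assumption \ref{asE} with $\ell=2$, and a compactly supported, absolutely continuous $\mu_0$ satisfying Assumption \ref{asmu}, such that \eqref{PDE} has at least two weak solutions on $[0,T]$ starting from $\mu_0$. Both have bounded moments of all orders.
\end{thm}
\begin{proof}
Increasing $\kappa$ if necessary, we assume $\kappa>0$. Put $\theta=\beta+\kappa<1$.

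$\bullet$ \textit{Step 1: The data.} Let $\Lambda>1$, to be chosen below. Write each $x\in\R$ as $x=\mathsf s(x)|x|_*$, where $\mathsf s(x)=1$ for $x>0$ and $\mathsf s(x)=-\Lambda$ for $x\le0$. Set
$$w(x)=e^{-|x|_*^2},\qquad f_\gamma(x)=\mathsf s(x)\,(|x|_*\wedge1)^\gamma\,w(x),\quad\gamma\in\{\beta,1\}.$$
With $c_\Lambda=1/(4\Lambda^2)$, define $\TE=-\alpha^{-1}\log\omega$ by
$$\omega(x)=\Big(w(x_1)w(x_2)-c_\Lambda\big(f_1(x_1)f_\beta(x_2)+f_\beta(x_1)f_1(x_2)\big)\Big)\prod_{k\ge3}w(x_k).$$
The ratio $\omega(x)/\prod_kw(x_k)$ is $\beta$-H\"older with values in $[1/2,3/2]$, so Assumption \ref{asE} holds with $\ell=2$. Let $\nu$ be the probability measure on $[-\Lambda,1]$ with density $\frac\kappa{1+\Lambda}n(x)$, where
$$n(x)=\Lambda x^{\kappa-1}\quad(x>0),\qquad n(x)=\Lambda^{-\kappa}|x|^{\kappa-1}\quad(x<0).$$
Then $\mu_0=\nu^{\otimes d}$ satisfies Assumption \ref{asmu}. Under $\nu$, the variable $\mathsf s(x)$ has mean zero and is independent of $|x|_*$.

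For continuous $a$ with $|a|\le1$, let $X^a$ be the scalar process steered by $a$ from $\nu$, and write $\la f\ra=\EE f(X^a_t)$. For $a=0$ we have $X_t^0=G_{0,t}X^0_0$ with $G_{0,t}>0$, and hence
\begin{equation}\label{zero}
\la xw\ra=\la f_1\ra=\la f_\beta\ra=0\qquad\text{when }a=0.
\end{equation}
Consider the process in $\R^d$ steered by $(a,a,0,\dots,0)$ from $\mu_0$. Its coordinates are independent. By \eqref{zero} and the symmetry of $\omega$ in $x_1,x_2$, the consensus point of its law is $(\Psi(a),\Psi(a),0,\dots,0)$, where
\begin{equation}\label{Psi}
\Psi(a)_t=\frac{\la xw\ra\la w\ra-c_\Lambda\big(\la xf_1\ra\la f_\beta\ra+\la xf_\beta\ra\la f_1\ra\big)}{\la w\ra^2-2c_\Lambda\la f_1\ra\la f_\beta\ra}.
\end{equation}
Every fixed point of $\Psi$ gives a weak solution, and $\Psi(0)=0$. We construct a second fixed point.

$\bullet$ \textit{Step 2: Small-time asymptotics.} Let $v=\sigma(\int_0^ta_s^2ds)^{1/2}$ and suppose $v>0$. We claim that
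\begin{equation}\label{asym}
v^{-\theta}\la f_\beta\ra\to R:=\frac\kappa{1+\Lambda}\int_\R\big(\EE\psi(y+\mc N)-\psi(y)\big)n(y)\,dy\qquad\text{as }t\to0,
\end{equation}
uniformly in such $a$. Here $\mc N$ is a standard Gaussian variable and $\psi(y)=y_+^\beta-\Lambda^{1-\beta}y_-^\beta$.

Write $X_t^a=GX^a_0+v\Xi$, where $G=G_{0,t}$ and $v\Xi=H_{0,t}$. By \eqref{linear} and \eqref{basic}, $\|H_{0,t}+\sigma\int_0^ta\,dB\|_2\le C\sqrt t\,v$. Take any sequence of pairs $(t,a)$ with $t\to0$. Along it $v\to0$, $\Xi$ is bounded in $L^2$, and $(G,\Xi)\to(1,\mc N)$ in law. By \eqref{zero} and the substitution $x=vy$,
$$v^{-\theta}\la f_\beta\ra=\frac\kappa{1+\Lambda}\int_{-\Lambda/v}^{1/v}v^{-\beta}\,\EE\big[f_\beta(v(Gy+\Xi))-f_\beta(vGy)\big]\,n(y)\,dy.$$
We have $v^{-\beta}f_\beta(v\,\cdot)\to\psi$ locally uniformly. Also $|f_\beta'(x)|\le C|x|^{\beta-1}$ almost everywhere, which implies
$$|f_\beta(x+z)-f_\beta(x)|\le C\min\{|z|^\beta,|z||x|^{\beta-1}\}.$$
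So the integrand converges for each $y$, by uniform integrability, and it is dominated by $C\min\{1,|y|^{\beta-1}\}|y|^{\kappa-1}$. This function is integrable because $\kappa>0$ and $\theta<1$. The claim \eqref{asym} follows.

Splitting the integral in \eqref{asym} at $0$ gives
$$\frac{1+\Lambda}\kappa R=(\Lambda-\Lambda^{1-\theta})J_1-(\Lambda^{2-\beta}-\Lambda^{-\kappa})J_2,$$
where
$$J_1=\int_0^\infty\big(\EE(y+\mc N)_+^\beta-y^\beta\big)y^{\kappa-1}dy,\qquad J_2=\int_0^\infty\EE(\mc N-y)_+^\beta\,y^{\kappa-1}dy>0$$
are finite and independent of $\Lambda$. Since $2-\beta>1$, we can fix $\Lambda$ so large that $R<0$.

$\bullet$ \textit{Step 3: A nonzero fixed point.} The functions $xw$ and $f_1$ are Lipschitz, so \eqref{zero} and \eqref{basic} give $|\la xw\ra|+|\la f_1\ra|\le Cv$. As $t\to0$, the quantities $\la w\ra$ and $\la xf_1\ra$ tend to positive limits uniformly in $a$, because $xf_1(x)>0$ for $x\ne0$. The denominator in \eqref{Psi} lies between $\la w\ra^2/2$ and $3/2$. By \eqref{asym} and $\theta<1$, there are $c_1,c_2>0$ and $t_1\in(0,1\wedge T)$ such that
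$$c_1v^\theta\le\Psi(a)_t\le c_2v^\theta\qquad\text{for }t\le t_1,\ |a|\le1.$$
Choose $j>0$ with $\theta(j+1/2)<j$, and let
$$\mc A=\{a\in\mc C([0,t_1]):\ t^j\le a_t\le1\text{ for all }t\}.$$
For $a\in\mc A$ we have $\sigma(2j+1)^{-1/2}t^{j+1/2}\le v\le\sigma t^{1/2}$. After decreasing $t_1$, the map $\Psi$ therefore sends the closed convex set $\mc A$ into itself. All functions averaged in \eqref{Psi} are bounded and $\beta$-H\"older. By \eqref{basic}, $\Psi$ is continuous on $\mc A$ and its image is bounded in $\mc C^{\beta/2}([0,t_1])$. Schauder's theorem gives a fixed point in $\mc A$.

The corresponding weak solution has a nonzero consensus point on $(0,t_1]$. It extends to $[0,T]$ by Proposition \ref{propexist}, applied with initial law $\mu_{t_1}$. Both solutions have bounded consensus points and $\mu_0$ has compact support, so \eqref{basic} bounds all their moments.
\end{proof}

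\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lemibp}]
Let $U=X-x$, $Y=X-b$ and $Q=\int_s^tY_r^2dr$. We write $\mathbf D$ for the Malliavin derivative on $[s,t]$ and $\|\cdot\|_{n,p}$ for the Malliavin--Sobolev norms. All constants below depend only on $\lambda,\sigma,T$ and on the indices $n,p$.

By \eqref{basic}, $\|\sup_r|U_r|\|_p+\|Q^{1/2}\|_p\le CW^{1/2}$. The SDE has affine coefficients, so each $X_r$ is smooth in the sense of Malliavin \cite[Theorem 2.2.2]{Nu}, and $\mathbf D_{r_1}X_r=\sigma G_{r_1,r}Y_{r_1}$ for $r_1\le r$. By induction,
$$\mathbf D^n_{r_1,\dots,r_n}X_r=\sigma^nG_{r_*,r}Y_{r_*},\qquad r_*=\min_jr_j,\quad r_1,\dots,r_n\le r.$$
The variable $\sup_{r\le r'}(G_{r,r'}+G_{r,r'}^{-1})$ has all moments. Hence, with $F=W^{-1/2}U_t$,
\begin{equation}\label{sobolev}\tag{A.1}
\|F\|_{n,p}+\|G_{r,t}\|_{n,p}\le C,\qquad\|Y_r\|_{n,p}\le|x-b_r|+CW^{1/2}.
\end{equation}

We now show that $F$ is nondegenerate, uniformly in $x$, $b$, $s$ and $t$. Let $M_r=\int_s^rY\,dB$. From $x-b=Y-U$ and $U_r=-\lambda\int_s^rY_{r'}\,dr'+\sigma M_r$ we get
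$$W^{1/2}\le(1+\lambda T)Q^{1/2}+\sigma\sqrt T\sup_r|M_r|.$$
The bracket of $M$ at time $t$ is $Q$. If $(1+\lambda T)\sqrt z\le1/2$, the exponential martingale inequality gives
$$\PP(Q\le zW)\le\PP\Big(\sup_r|M_r|\ge\frac{W^{1/2}}{2\sigma\sqrt T},\ Q\le zW\Big)\le2\exp\Big(-\frac1{8\sigma^2Tz}\Big).$$
Since $\|\mathbf DF\|_{L^2(s,t)}^2\ge\sigma^2(\inf_rG_{r,t})^2\,Q/W$, all negative moments of $\|\mathbf DF\|_{L^2(s,t)}$ are bounded by constants.

For a smooth random variable $V$, let $\mc I(V)$ be the Skorokhod integral of $V\,\mathbf DF/\|\mathbf DF\|^2_{L^2(s,t)}$. The integration by parts formula and the continuity of the Skorokhod integral \cite[Propositions 2.1.4 and 1.5.7]{Nu}, together with the bounds above, give
$$\EE[\chi'(F)V]=\EE[\chi(F)\,\mc I(V)],\qquad\|\mc I(V)\|_{n,p}\le C\|V\|_{n+1,2p},$$
for $\chi\in\mc C_b^\infty(\R)$. Take $\chi(z)=f(x+W^{1/2}z)-f(x)$, so that $|\chi(F)|\le[f]_\gamma W^{\gamma/2}(1+|F|)$. Using the formula $n$ times, $n\in\{1,2\}$, we obtain
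$$|\EE[f^{(n)}(X_t)V]|\le C[f]_\gamma W^{(\gamma-n)/2}\|V\|_{2,8}.$$
The choices $V=G_{r,t}$ and $V=Y_rG_{r,t}^2$, together with \eqref{sobolev}, give \eqref{ibp1} and \eqref{ibp2}.
\end{proof}

\end{document}
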